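# A direct approach to selective risk control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Hu and Zhao showed that, with independent data and stable selection rules, iterating the Benjamini–Yekutieli adjustment to convergence controls the expected average loss over the remaining tasks. They prove a risk bound for every round, using an auxiliary random variable and a conditional independence lemma, and then transfer it to the random final round. We give a one-paragraph proof that works with the tasks that are never dropped. Once the other data are fixed, a task can survive at most one run of the algorithm, so it is analysed at a fixed level. The resulting inequality requires no contraction, convergence or boundedness assumption. It also gives a short proof that the Benjamini–Hochberg procedure controls a whole curve of false discovery rates, and it has a counterpart for randomized selection.

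*Keywords:* selective inference, false discovery rate, false coverage rate, stable selection, fixed-point iteration

## 1 Introduction

An analyst who reports only some of her findings has to account for having chosen them. Benjamini and Yekutieli (2005) proposed a simple remedy: when $k$ of $m$ tasks are selected, carry out each at level $qk/m$ in place of $q$. Two questions can be asked about this adjustment.

**The post-selection question:** Is the expected average loss over the selected tasks at most $q$?

**The extra-selection question:** Does this remain true if the analyst inspects the adjusted results, drops more tasks, adjusts again, and continues until nothing changes?

The main result of Gao, Hu and Zhao (2024), hereafter GHZ, answers the second question. Their Theorem 1 reduces it to the first question, asked in every round. Their Corollary 1 combines this reduction with a post-selection bound (their Theorem 2) and a composition rule (their Proposition 2), giving an affirmative answer for independent data and stable selection.

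This article shows that the second question can be answered directly, with the first as a special case. We begin with an example that contains the whole idea.

### 1.1 The BH procedure as seen by one hypothesis

The Benjamini–Hochberg (1995) procedure, or BH, can be computed by elimination. Start with all $m$ hypotheses. When $k$ remain, drop those whose p-values exceed $qk/m$, and repeat until none is dropped.

Take $m=5$ and $q=0.25$. Suppose that $P_1$ is hidden and
$$(P_2,P_3,P_4,P_5)=(0.04,\ 0.12,\ 0.22,\ 0.70).$$
If we are told only that $H_1$ is never dropped, we can reconstruct the entire run. The first threshold is $0.25$ and removes $H_5$. The second is $0.20$ and removes $H_4$. The third is $0.15$ and removes nothing.

So whenever $H_1$ is rejected, there are exactly three rejections and $P_1\le0.15$. If $H_1$ is true and $P_1$ is independent of the other p-values, its conditional contribution to the false discovery rate (FDR) is at most $0.15/3=q/m$. Stability allows the same reconstruction for general data and decisions.

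### 1.2 Earlier proofs, contributions, and outline

The iteration is described by Benjamini and Bogomolov (2011, Remark 2.2), who note that it gives BH when each task is a single hypothesis. The general framework and its risk guarantee are due to GHZ.

The shortest earlier route we know to that guarantee combines the reduction and composition rule of GHZ with a leave-one-out proof of the post-selection bound. Such proofs construct a substitute for the number of selected tasks that does not depend on the data of task $i$. Benjamini and Bogomolov (2011, 2014), following Benjamini and Yekutieli (2005), partition the space of the remaining data and sum over the parts. For BH one can set $P_i$ to zero (see Wang, 2022), a device that relies on the ordering of p-values. GHZ draw an auxiliary variable for use when task $i$ is not selected, and verify the required conditional independence in their Lemma D.1.

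Our argument belongs to the same family. Integrating over one coordinate with the others fixed is standard (Blanchard and Roquain, 2008; Benditkis, Heesen and Janssen, 2015), and our induction step is the observation behind the composition rule of GHZ. There is also a parallel in mechanism design. Stability is a one-sided form of non-bossiness (Satterthwaite and Sonnenschein, 1981), and a surviving task resembles a winner in a clock auction (Milgrom and Segal, 2020).

Our contribution is to use these ideas only on the event that a given task is never dropped. This has three consequences.

1. The proof needs no substitute count, no sum over the number of selections, no risk bound for intermediate rounds, and no passage from a fixed round to a random one.
2. The bound holds without contraction or convergence. Contraction serves only to identify the output of the algorithm with the set of tasks never dropped.
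3. In the setting of GHZ, stability can be weakened to a condition on the *number* of selected tasks. A variant of the argument handles iterated randomized rules, for which closure under composition fails.

Section 2 proves Theorems 1 and 2 and Corollary 1 of GHZ in full, using none of their results. Section 3 treats several risks at once, and Section 4 treats randomized rules. The main proofs are in the text, and proofs of the extensions are in the Supplementary Materials.

## 2 A direct approach to selective risk control

### 2.1 Selective risks and stable rules

The data $X=(X_0,X_1,\dots,X_m)$ take values in a product space. Here $X_i$ belongs to task $i\in[m]=\{1,\dots,m\}$, and $X_0$ is side information. We write $X_{-i}$ for all coordinates other than $X_i$. Expectations are taken under an arbitrary fixed parameter $\theta$, and all maps are measurable.

A decision $D_i$ for task $i$ incurs a loss $\ell_i(D_i,\theta)\ge0$. The average loss over $A\subseteq[m]$ is
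$$\bar\ell(D,A)=\frac{\sum_{i\in A}\ell_i(D_i,\theta)}{1\vee|A|}.$$

A *selection rule* maps the data to a subset of $[m]$. Given a first selection rule $s^1$, a decision strategy $\tilde d$ and a selection strategy $\tilde s$, Algorithm 1 of GHZ computes
$$S^1=s^1(X),\qquad D^t=\tilde d(S^t,X),\qquad S^{t+1}=\tilde s(D^t,X). \tag{1}$$
Thus $S^{t+1}=F(S^t,X)$, where $F(A,x)=\tilde s(\tilde d(A,x),x)$ is the *update*. The algorithm stops at the first $T$ with $S^{T+1}=S^T$, and from then on the recursion (1) is constant. The *post-selection risk* in round $t$ is $\mathbb E\,\bar\ell(D^t,S^t)$. The *extra-selection risk* of the output is $\mathbb E\,\bar\ell(D^T,S^{T+1})$.

Call the run *nested* if $S^1\supseteq S^2\supseteq\cdots$ almost surely. This follows from the contraction condition of GHZ, which asks that $F(A,X)\subseteq A$ almost surely for every $A$. A nested run of finite sets stops, and
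$$S^T=S^{T+1}=\bigcap_{t\ge1}S^t. \tag{2}$$

The following is Definition 1 of GHZ with variational independence written out.

**Definition 1 (Stability).** A selection rule $s$ is *stable* if, for every $i\in[m]$,
$$x_{-i}=x'_{-i}\ \text{ and }\ i\in s(x)\cap s(x')\quad\Longrightarrow\quad s(x)=s(x').$$

### 2.2 From control in every round to control at convergence

We first prove the reduction in Theorem 1 of GHZ. Nothing later depends on it.

**Proposition 1.** *If the run is nested and the post-selection risk is at most $q$ in every round, then the extra-selection risk is at most $q$.*

*Proof.* We have $\bar\ell(D^t,S^t)=\bar\ell(D^T,S^{T+1})$ for all $t\ge T$. Apply Fatou's lemma. ∎

### 2.3 From control for single tasks to control at convergence

In the next theorem the updates may change from round to round, and the run need not be nested or convergent.

**Theorem 1 (Risk of a surviving task).** *Let $S^1=s^1(X)$ and $S^{t+1}=F_t(S^t,X)$, where $s^1$ and every $F_t(A,\cdot)$ are stable, and let $S=\bigcap_{t\ge1}S^t$. Fix $i\in[m]$. Suppose that $X_i$ is independent of $X_{-i}$, and that $L_1,\dots,L_m$ are nonnegative functions with $\mathbb E\,L_k(X_i)\le qk/m$. Then*
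$$\mathbb E\left[\mathbf 1_{\{i\in S\}}\frac{L_{|S|}(X_i)}{|S|}\right]\le\frac qm, \tag{3}$$
*where the integrand is zero when $i\notin S$.*

*Proof.* Fix $x_{-i}$, and let $E$ be the set of $x_i$ for which $i\in S$. By independence, it suffices to bound the integral over $x_i\in E$, and we may assume $E\ne\emptyset$. Every $S^t$ is constant on $E$, because there it contains $i$ and is the output of a single stable rule. That rule is $s^1$ for $t=1$ and, inductively, $F_{t-1}(A,\cdot)$ with $A$ the constant value of $S^{t-1}$. Hence $|S|$ takes a single value $k\ge1$ on $E$, and the integral is at most $\mathbb E\,L_k(X_i)/k\le q/m$. ∎

Summing over tasks gives the main guarantee. Part (a) below is Corollary 1 of GHZ and part (b) is their Theorem 2, without their restriction to losses in $[0,1]$.

**Corollary 1 (Selective risk control).** *Let $q\in[0,1]$. Suppose that $X_0,\dots,X_m$ are independent, $s^1$ is stable, and $\tilde d_i(A,x)=d_i(x_i;q|A|/m)$, where*
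$$\mathbb E\,\ell_i(d_i(X_i;\alpha),\theta)\le\alpha\qquad\text{for all }i\in[m],\ \alpha\in[0,1].$$

*(a) If every $F(A,\cdot)$ is stable and the run is nested, the extra-selection risk is at most $q$.*

*(b) The post-selection risk in the first round is at most $q$.*

*Proof.* Take $L_k(x_i)=\ell_i(d_i(x_i;qk/m),\theta)$ and sum (3) over $i$. For (a), take $F_t=F$ and use (2). For (b), take $F_t(A,x)=A$. ∎

This completes the proof of the main result.

The difference between nestedness and contraction matters here. The update in Corollary 1 depends on $A$ only through $|A|$. If it contracted *every* $A$, then $F(A,X)$ would lie in every set of size $|A|$, and so would be empty whenever $|A|<m$. The BH update $\{j:P_j\le q|A|/m\}$ does not have this property, although its run from $[m]$ is nested. Corollary 1 covers both the literal condition and this intended use.

The same feature of the update allows a weaker stability assumption. Following GHZ, call $s$ *weakly stable* if Definition 1 holds with the conclusion $|s(x)|=|s(x')|$. These are the simple selection rules of Benjamini and Bogomolov.

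**Proposition 2.** *Corollary 1 remains true with "weakly stable" in place of "stable".*

### 2.4 Examples

**Example 1 (BH and permutation tests).** Given sets $C_{j,k}$, start from $S^1=[m]$ and use the update
$$F(A,x)=\{j\in A:x_j\in C_{j,|A|}\}.$$
This is stable because $x_i$ affects only the membership of $i$. The run is nested, and $i\in S$ implies $X_i\in C_{i,|S|}$. Suppose that, for each true null $i$, the variable $X_i$ is independent of $X_{-i}$ and $\mathbb P(X_i\in C_{i,k})\le qk/m$ for all $k$. Summing (3) over the true nulls with $L_k=\mathbf 1_{C_{i,k}}$ shows that the FDR is at most $q$.

For p-values and $C_{j,k}=[0,qk/m]$, the set $S$ equals the BH rejection set $R$. Indeed, $R\subseteq S^t$ for all $t$ by induction. Conversely, at least $|S|$ p-values are at most $q|S|/m$, so $|S|\le|R|$ by the step-up definition of BH.

Alternatively, let $X_j$ include a list of random permutations, and let $C_{j,k}$ be the event that the p-value computed from the first $M_k$ of them is at most $qk/m$. This gives FDR control for the accelerated permutation procedure of GHZ (their Proposition 5).

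**Example 2 (Readmitting a task).** For a run that is not nested, the intersection in Theorem 1 cannot be replaced by the limit. Let $m=2$ and $0<q<1$, let $X_1,X_2$ be independent and uniform on $[0,1]$, and take $L_k(x)=\mathbf 1_{\{x\le qk/2\}}$ for both tasks. Start from $\{1\}$ if $X_1\le q/2$, and from $\{2\}$ otherwise. Let the update send $\{2\}$ to $\{1,2\}$ and fix every other set. All these rules are stable, but the risk over the limiting set is
$$\frac q2+\frac q4+\Big(1-\frac q2\Big)\frac q2=q+\frac{q(1-q)}4>q.$$

## 3 Simultaneous control of several risks

### 3.1 General method: one selected set, many losses

Theorem 1 requires no relation between the functions $L_k$ and the selection rules. It can therefore be applied repeatedly to one run.

Suppose that the data are independent, $s^1$ is stable, and we have finitely many losses indexed by $c$. Each has a level $q_c$, a decision strategy as in Corollary 1, and a stable update $F_c$. The combined update $\bigcap_cF_c$ is stable, since a task that it retains is retained by every $F_c$. If its run is nested, applying (3) once for each loss bounds the $c$-th risk by $q_c$, with the same final set for every $c$. This is Corollary 2 of GHZ.

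### 3.2 Application: BH at other locations

Let $X_1,\dots,X_m$ be independent, with $X_i$ having distribution function $G_i(\cdot-\theta_i)$, where $G_i$ is continuous and strictly increasing on $\mathbb R$. Let $S$ be the BH rejection set for the p-values $G_i(X_i)$ at level $q\in(0,1)$. Put $\tau_{i,k}=G_i^{-1}(qk/m)$ and
$$\mathrm{FDP}(c)=\frac{|\{i\in S:\theta_i\ge c\}|}{1\vee|S|},\qquad b(c)=\max_{i,k\in[m]}\frac mk\,G_i(\tau_{i,k}-c).$$

**Proposition 3.** *In this setting, $\mathbb E\big[\sup_{c\in\mathbb R}\mathrm{FDP}(c)/b(c)\big]\le1$.*

Since $m/k=q/G_i(\tau_{i,k})$, it follows that
$$\mathbb E\,\mathrm{FDP}(c)\le1\wedge\max_i\ \sup_{x:\ q/m\le G_i(x)\le q}\ q\,\frac{G_i(x-c)}{G_i(x)}.$$
This is the "free lunch" bound for BH in location families (GHZ, Proposition 4; see also Gao, Hu and Zhao, 2026, Theorem 3.1). Both earlier proofs introduce a second testing procedure and show that it has the same rejection set. Ours only changes the loss in Theorem 1.

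## 4 Randomized selection rules

A randomized rule draws a set $B$ from a distribution $\kappa(\cdot\mid X)$. GHZ call it *stochastically stable* if, for every $i$, the set $B$ is independent of $X_i$ given $X_{-i}$ and $i\in B$. They call it *weakly stochastically stable* if this holds for $|B|$.

**Theorem 2.** *Let $X_i$ and $L_1,\dots,L_m$ be as in Theorem 1. Then (3) holds in each of the following cases.*

*(a) $S$ is drawn from a weakly stochastically stable rule.*

*(b) Given $X$, the sets $S^1\supseteq S^2\supseteq\cdots$ form a Markov chain whose initial law, and whose transition law from each set, are stochastically stable rules. The output is $S=S^T$, where $T$ is the first index with $S^{T+1}=S^T$.*

Part (a), summed over $i$, is the stronger form of the post-selection bound that GHZ prove in their supplement. Part (b) extends their extra-selection guarantee, even though stochastic stability is not preserved by composition (their Example D.1). Its proof multiplies one-step bounds, as in the adaptive composition of maximal leakage (Esposito, Gastpar and Issa, 2019).

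## 5 Discussion

Under stability, the data of a task can alter the run only by causing that task to be dropped. A task that is reported has therefore had no influence on the level at which it is analysed, however many rounds were played. Example 2 shows that this protection can be lost when a dropped task returns.

The argument relies on independence. We have not revisited the results of GHZ on arbitrary dependence or on the number of permutations required, which rest on separate calculations.

## References

Benditkis, J., Heesen, P., & Janssen, A. (2015). The false discovery rate (FDR) of multiple tests in a class room lecture. arXiv:1511.07050.

Benjamini, Y., & Bogomolov, M. (2011). Adjusting for selection bias in testing multiple families of hypotheses. arXiv:1106.3670.

Benjamini, Y., & Bogomolov, M. (2014). Selective inference on multiple families of hypotheses. *Journal of the Royal Statistical Society, Series B*, 76, 297–318.

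Benjamini, Y., & Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B*, 57, 289–300.

Benjamini, Y., & Yekutieli, D. (2005). False discovery rate-adjusted multiple confidence intervals for selected parameters. *Journal of the American Statistical Association*, 100, 71–81.

Blanchard, G., & Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electronic Journal of Statistics*, 2, 963–992.

Esposito, A. R., Gastpar, M., & Issa, I. (2019). A new approach to adaptive data analysis and learning via maximal leakage. arXiv:1903.01777.

Gao, Z., Hu, W., & Zhao, Q. (2024). A constructive approach to selective risk control. arXiv:2401.16651.

Gao, Z., Hu, W., & Zhao, Q. (2026). Simultaneous false discovery rate control in location families. arXiv:2605.09525.

Milgrom, P., & Segal, I. (2020). Clock auctions and radio spectrum reallocation. *Journal of Political Economy*, 128, 1–31.

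Satterthwaite, M. A., & Sonnenschein, H. (1981). Strategy-proof allocation mechanisms at differentiable points. *Review of Economic Studies*, 48, 587–597.

Wang, R. (2022). Elementary proofs of several results on false discovery rate. arXiv:2201.09350.

## Supplementary Materials: proofs of the extensions

### A.1 Section 2

*Proof of Proposition 2.* For (a), follow the proof of Theorem 1, keeping in $E$ only those $x_i$ for which the sets $S^t$ decrease. This discards a null set of values of $X$. By weak stability, $|S^1|$ is constant on $E$. If $|S^t|$ is constant on $E$, then the rule $F(S^t,\cdot)$ is the same throughout $E$, because the update depends on $S^t$ only through its size. Its output contains $i$, so $|S^{t+1}|$ is constant on $E$. Hence $|S|=\min_t|S^t|$ is constant on $E$, and (3) follows as before. Part (b) needs only the first step, with $S=S^1$. In both cases, sum over $i$. ∎

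### A.2 Section 3

*Proof of Proposition 3.* The function $b$ is positive and nonincreasing, so $\mathbf 1_{\{\theta_i\ge c\}}/b(c)\le1/b(\theta_i)$ for every $c$. By Example 1, $S$ arises from stable rules and $X_i\le\tau_{i,|S|}$ for $i\in S$. Therefore
$$\sup_c\frac{\mathrm{FDP}(c)}{b(c)}\le\sum_{i\in S}\frac{\mathbf 1_{\{X_i\le\tau_{i,|S|}\}}}{b(\theta_i)\,|S|}.$$
The function $L_k(x_i)=\mathbf 1_{\{x_i\le\tau_{i,k}\}}/b(\theta_i)$ has mean $G_i(\tau_{i,k}-\theta_i)/b(\theta_i)\le k/m$. Apply Theorem 1 at level $1$ and sum over $i$. ∎

### A.3 Section 4

*Proof of Theorem 2.* Let $\Gamma=|S|$ in case (a), and $\Gamma=(S^1,\dots,S^{T+1})$ in case (b). Let $\gamma$ range over the finitely many values of $\Gamma$ compatible with $i\in S$. Each determines a size $|S|=k(\gamma)\ge1$. We claim that there are nonnegative weights such that, almost surely,
$$\mathbb P(i\in S,\ \Gamma=\gamma\mid X)\le w_\gamma(X_{-i}),\qquad\sum_\gamma w_\gamma(X_{-i})\le1. \tag{4}$$
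Given (4), independence bounds the left side of (3) by
$$\sum_\gamma\mathbb E\,w_\gamma(X_{-i})\cdot\frac{\mathbb E\,L_{k(\gamma)}(X_i)}{k(\gamma)}\le\frac qm.$$

In case (a), take $w$ to be the conditional law of $|S|$ given $i\in S$ and $X_{-i}$. The probability in (4) then equals $\mathbb P(i\in S\mid X)\,w_\gamma(X_{-i})$, which proves the claim.

In case (b), for each stochastically stable rule $\kappa$, let $\rho(\cdot\mid X_{-i})$ be the conditional law of its output $B$ given $i\in B$ and $X_{-i}$. Almost surely, for all $A\ni i$,
$$\kappa(A\mid X)=\mathbb P(i\in B\mid X)\,\rho(A\mid X_{-i})\le\rho(A\mid X_{-i}). \tag{5}$$
(In both cases, choose the conditional law arbitrarily where the conditioning event has probability zero.) Each $\gamma$ has the form $A_1\supsetneq\dots\supsetneq A_n=A_{n+1}\ni i$. Its probability given $X$ is a product of $n+1$ factors, each of which can be bounded by (5). The resulting product $w_\gamma(X_{-i})$ is the probability that the chain with each $\kappa$ replaced by its $\rho$ begins with $\gamma$. No $\gamma$ is a proper initial segment of another, so these probabilities sum to at most one. This proves (4). ∎
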